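\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A Lyapunov proof of stabilization for dNLS]{A Lyapunov proof of exponential stability for the defocusing nonlinear Schr\"odinger equation with locally distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence and stabilization theorem of Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem for the locally damped defocusing Schr\"odinger equation, in every dimension and for every power $p>0$. The damping coefficient is nonnegative, bounded and Lipschitz. On a bounded $C^2$ domain it acts near the part of the boundary given by the multiplier condition. On the whole space, or outside a star-shaped obstacle, it is bounded away from zero outside a ball. We show that a linear combination of energy, mass and a Morawetz functional is a strict Lyapunov functional for a suitable Lipschitz approximation of the equation. Hence every datum in $H_0^1\cap L^{p+2}$ has a weak solution whose full energy decays exponentially, with constants independent of the datum. The mass estimate follows for all times beyond an explicit threshold, which depends on the datum. Neither unique continuation nor an argument by contradiction is needed.
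\end{abstract}

\maketitle

\section{Introduction}

We study the long time behavior of the damped defocusing nonlinear Schr\"odinger equation (dNLS)
\begin{equation}\label{problem}
\begin{cases}
i\,\partial_t y+\Delta y-|y|^p y+i\,a(x)\,y=0 &\text{in }\Omega\times(0,\infty),\\
y=0 &\text{on }\Gamma\times(0,\infty),\\
y(0)=y_0 &\text{in }\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\R^N$ has the (possibly empty) boundary $\Gamma$. The term $i\,a(x)y$ describes a medium that absorbs in only a part of $\Omega$. The main theorem of Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem \cite[Theorem 1.2]{CCOSV} states that, under the assumptions below, each datum of finite energy gives rise to a weak solution with exponentially decaying mass. We derive this theorem from one differential inequality.

\subsection{Assumptions}\label{assumptions}
The hypotheses are those of \cite{CCOSV}. The dimension $N\ge1$ and the power $p>0$ are arbitrary. The coefficient $a\in W^{1,\infty}(\Omega)$ is nonnegative, and for some $\kappa>0$
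\begin{equation}\label{grada}
|\nabla a|^2\le\kappa\,a\quad\text{a.e. in }\Omega.
\end{equation}
We identify $a$ with its continuous extension to $\overline\Omega$. Let $\nu$ be the unit normal pointing out of $\Omega$. Fix $a_0>0$ and $x^0\in\R^N$, and put
\[
m(x)=x-x^0,\qquad \Gamma(x^0)=\{x\in\Gamma:\ m(x)\cdot\nu(x)>0\}.
\]
We assume that one of the following holds.
\begin{enumerate}
\item[(i)] $\Omega$ is bounded and of class $C^2$, and $a\ge a_0$ on a region $\omega\subset\Omega$ whose closure contains $\overline{\Gamma(x^0)}$.
\item[(ii)] $\Omega=\R^N$, and $a\ge a_0$ outside a ball $B$.
\item[(iii)] $\Omega=\R^N\setminus\mathcal O$, where $\mathcal O$ is a smooth compact obstacle, star-shaped in the sense that $m\cdot\nu\le0$ on $\Gamma$, and $a\ge a_0$ outside a ball $B\supset\mathcal O$.
\end{enumerate}

\subsection{A few words on earlier work}
The argument in \cite{CCOSV} starts from Yosida approximations of the nonlinearity. It obtains an observability inequality for them by contradiction, relying on a unique continuation theorem that comes from Carleman estimates, and iterates this inequality in time.

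Energy decay with constants independent of the datum is known in settings with better behaved solutions. The closest result is due to Ning \cite[Theorem 2.3]{Ning}. It concerns exterior domains with $N\ge3$, subcritical powers and a $C^2$ damping subject to a condition on $\Delta a$, and it assumes that global $H^2$ solutions exist. That paper combines Morawetz multipliers, including a cut-off radial field like ours, with compactness--uniqueness arguments. Le Balc'h and Martin \cite{LM} proved such decay for the cubic equation on tori of dimension at most three, using Bourgain spaces and a nonlinear Carleman estimate.

Most of our tools are borrowed. Morawetz identities for the nonlinear Schr\"odinger equation are classical; see Lin and Strauss \cite{LinStrauss}. Machtyngier and Zuazua \cite{MZ} used multipliers and perturbed energies to stabilize the linear equation. A functional of the same form as ours, namely energy plus mass minus a Morawetz term, was used by Lafontaine and Shakarov \cite[Section 3]{LS} to prove $H^1$ bounds and local energy decay for subcritical equations on $\R^3$ with nonlinear damping. Weak solutions were built from Lipschitz truncations by Strauss \cite{Strauss}, and a vanishing nonlinear damping serves as a regularization in Fibich and Klein \cite{FK}.

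\subsection{Motivation}
Two observations make these tools sufficient for all $p$ and $N$.

The first concerns the term without a sign in the energy law, which by \eqref{grada} is at most a multiple of $\int\sqrt a\,|y||\nabla y|$. In \cite{CCOSV} the weight $\sqrt a$ is attached to $\nabla y$. This leaves $\int|y|^2$, so the decay of the mass has to be proved by other means. We attach the weight to $y$. This leaves $\int a|y|^2$, which is the dissipation of the mass, and a small multiple of $\int|\nabla y|^2$, which the Morawetz identity controls. No lower order term remains.

The second concerns the approximation. A Lipschitz truncation makes the equation linear where $|y|$ is large, and there the Morawetz identity no longer controls the potential energy. We add a damping that acts only on this set and dissipates exactly the missing quantity; see \eqref{key}. It disappears in the limit.

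\subsection{Main result}
Let $\X=H_0^1(\Omega)\cap L^{p+2}(\Omega)$. Weak solutions are understood as in \cite{CCOSV}.

\begin{definition}\label{weak}
A function $y\in L^\infty(0,T;\X)\cap C([0,T];L^2(\Omega))$ is a weak solution of \eqref{problem} on $(0,T)$ if $y(0)=y_0$ and
\begin{equation}\label{weakform}
\int_0^T\!\!\int_\Omega\big(-y\,\partial_t\bar\varphi+i\,\nabla y\cdot\nabla\bar\varphi+i\,|y|^py\,\bar\varphi+a\,y\,\bar\varphi\big)\,dx\,dt=0
\end{equation}
for all $\varphi\in C_0^\infty(0,T;\X)$. It is global if this holds for every $T>0$.
\end{definition}

The mass and the full energy are
\[
E_0(v)=\frac12\int_\Omega|v|^2,\qquad
\E(v)=\int_\Omega\Big(\frac12|v|^2+\frac12|\nabla v|^2+\frac{|v|^{p+2}}{p+2}\Big).
\]

\begin{theorem}[Existence and stabilization]\label{main}
Under the assumptions of Section \ref{assumptions} there are $C_0>1$ and $\gamma>0$, depending only on $\Omega$, $a$ and $p$, with the following property. For every $y_0\in\X$, problem \eqref{problem} has a global weak solution $y$ such that
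\begin{equation}\label{energydecay}
\E(y(t))\le C_0\,e^{-2\gamma t}\,\E(y_0),\qquad t\ge0.
\end{equation}
In particular, for all sufficiently large $T_0$,
\begin{equation}\label{massdecay}
E_0(y(t))\le e^{-\gamma t}E_0(y_0),\qquad t\ge T_0.
\end{equation}
Any $T_0\ge\gamma^{-1}\log\big(C_0\,\E(y_0)/E_0(y_0)\big)$ will do, and any $T_0>0$ if $y_0=0$.
\end{theorem}

\begin{remark}
Theorem 1.2 of \cite{CCOSV} fixes $y_0\in\X$ and asserts that a weak solution satisfies $E_0(y(t))\le Ce^{-\gamma t}E_0(y_0)$ for $t\ge T_0$, where $C$ and $\gamma$ may depend on $\|y_0\|_{H_0^1}$ and $T_0$ is sufficiently large. Estimate \eqref{massdecay} is this assertion, with $C=1$ and with $\gamma$ independent of $y_0$. Our $T_0$ depends on $y_0$, as that statement allows. The argument in \cite{CCOSV} also uses more about $y_0$ than its $H_0^1$ norm, since it fixes a lower bound for $\|y_0\|_{L^2}$; see (2.30) there. For $N\ge3$ we do not claim that $T_0$ can be bounded in terms of $\|y_0\|_{H_0^1}$ alone. For $N\le2$, Proposition \ref{lowdim} removes $T_0$ altogether.
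\end{remark}

\subsection{Orientation}
The proof has three steps.
\begin{itemize}
\item[Step 1:] We cut off the field $m$ (Lemma \ref{field}) and define the approximate problems.
\item[Step 2:] We differentiate the mass, the energy and the Morawetz functional (Lemma \ref{three}) and add the results (Lemma \ref{decay}).
\item[Step 3:] We pass to the limit.
\end{itemize}
These steps are carried out in Section \ref{sec:proof}, and Section \ref{sec:unbounded} checks that they apply to unbounded domains. Section \ref{sec:final} contains two complements that the proof does not need.

\section{Approximate solutions, Lyapunov functional, weak solution, stabilization}\label{sec:proof}

Apart from the fact that $\Gamma$ is compact and $C^2$, or empty, this section uses the geometry only through the following property:
\begin{equation}\label{geom}
Z:=\{x\in\overline\Omega:\ a(x)\le a_0/2\}\ \text{ is compact and disjoint from }\overline{\Gamma(x^0)}.
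\end{equation}
It holds in case (i), because $a\ge a_0$ on $\overline\omega$ by continuity.

We write $(u,v)=\Re\int_\Omega u\cdot\bar v$ and $\|u\|^2=(u,u)$. Integrals without a domain are over $\Omega$. The letter $C$ denotes constants that depend only on the fixed data of Section \ref{assumptions}. Besides textbook facts on Sobolev spaces and the Arzel\`a--Ascoli theorem, we use two standard results.
\begin{itemize}
\item[(A)] If $F:L^2(\Omega)\to L^2(\Omega)$ is globally Lipschitz and $u_0\in H^2\cap H_0^1$, then $\partial_tu=i\Delta u+F(u)$, $u(0)=u_0$, has a unique solution in $C([0,\infty);H^2\cap H_0^1)\cap C^1([0,\infty);L^2)$. This is \cite[Section 4.3]{CH}, applied to the Dirichlet Laplacian, whose domain is $H^2\cap H_0^1$.
\item[(B)] If a sequence is bounded in $L^r$ of an open set, $1<r<\infty$, and converges a.e., then it converges weakly in $L^r$ to the same limit. See \cite[Chapter 1, Lemma 1.3]{Lions}. The set may be unbounded, since it suffices to test against compactly supported functions.
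\end{itemize}

\begin{lemma}[Multiplier]\label{field}
There is $q\in C_c^\infty(\R^N;\R^N)$ such that
\begin{equation}\label{q}
q\cdot\nu\le0\ \text{ on }\Gamma,\qquad |Dq-I|+|\dv q-N|+|\nabla\dv q|\le Ca\ \text{ in }\Omega.
\end{equation}
Moreover,
\begin{equation}\label{poincare}
\|v\|^2\le C\|\nabla v\|^2+C\int a|v|^2,\qquad v\in H_0^1(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{geom} there is $\chi\in C_c^\infty(\R^N;[0,1])$ equal to $1$ near $Z$ and to $0$ on $\Gamma(x^0)$. Let $q=\chi m$. Then $q\cdot\nu\le0$ on $\Gamma$. The sum in \eqref{q} is bounded and vanishes on $Z$, while $a>a_0/2$ off $Z$. This proves \eqref{q}. An integration by parts now gives
\[
N\|v\|^2=\int(N-\dv q)|v|^2-2(v,q\cdot\nabla v)\le C\int a|v|^2+C\|v\|\,\|\nabla v\|,
\]
and \eqref{poincare} follows from Young's inequality.
\end{proof}

We turn to the approximate problems. For $n\ge1$ and $s\ge0$, set
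\[
g_n(s)=\min(s,n)^p,\qquad G_n(s)=\int_0^s g_n(\sigma)\,\sigma\,d\sigma,\qquad b_n(s)=1-\frac{n^2}{\max(s,n)^2}.
\]
The function $b_n$ is nondecreasing, takes values in $[0,1]$ and vanishes on $[0,n]$. It is chosen so that
\begin{equation}\label{key}
g_n(s)s^2-2G_n(s)=\frac{p}{p+2}\,\big(1-b_n(s)\big)\,g_n(s)s^2 .
\end{equation}
Indeed, both sides equal $\frac p{p+2}\min(s,n)^{p+2}$. In particular,
\begin{equation}\label{compare}
2G_n(s)\le g_n(s)s^2\le(p+2)\,G_n(s).
\end{equation}
The maps $z\mapsto g_n(|z|)z$ and $z\mapsto b_n(|z|)z$ are globally Lipschitz on $\mathbb C$ and vanish at $0$. So for each initial value in $H^2\cap H_0^1$, (A) provides a global solution of
\begin{equation}\label{approx}
i\,\partial_tu+\Delta u-g_n(|u|)\,u+i\,\big(a+b_n(|u|)\big)\,u=0.
\end{equation}
Write $g$, $G$, $b$ for $g_n(|u|)$, $G_n(|u|)$, $b_n(|u|)$, and let $\alpha=a+b$. The truncated energy, the Morawetz functional and the dissipation are
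\begin{gather*}
\E_n(u)=\int\Big(\frac12|u|^2+\frac12|\nabla u|^2+G\Big),\qquad V(u)=(iu,\,q\cdot\nabla u),\\
D(u)=\int\alpha\,\big(|u|^2+|\nabla u|^2+g|u|^2\big).
\end{gather*}

\begin{lemma}\label{three}
There are $c,K>0$, independent of $n$ and of the initial value, such that these solutions satisfy
\begin{align}
\frac d{dt}E_0(u)&\le-\int a|u|^2,\label{dM}\\
\frac d{dt}\E_n(u)&\le-D(u)+\|\nabla u\|\,\|u\nabla a\|,\label{dE}\\
\frac d{dt}V(u)&\ge 2c\,\E_n(u)-K\,D(u).\label{dV}
\end{align}
\end{lemma}

\begin{proof}
Let $w=-\Delta u+gu$, so that $\partial_tu=-iw-\alpha u$ and $(u,iw)=(w,iw)=0$. Then $\frac d{dt}E_0(u)=-\int\alpha|u|^2$, which gives \eqref{dM}. The regularity in (A) also allows us to differentiate the energy:
\[
\frac d{dt}\E_n(u)=(u+w,\partial_tu)=-(u+w,\alpha u)=-D(u)-(\nabla u,u\nabla a)-(\nabla u,u\nabla b).
\]
Since $(\nabla u,u\nabla b)=\int b_n'(|u|)\,|u|\,\big|\nabla|u|\big|^2\ge0$, we obtain \eqref{dE}.

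For \eqref{dV}, let $Mv=2q\cdot\nabla v+(\dv q)v$. This operator is skew-symmetric on $H_0^1$ and commutes with multiplication by $i$. Hence the form $(iv_1,Mv_2)$ is symmetric, and $V(v)=\frac12(iv,Mv)$. It follows that $V(v_1)-V(v_2)=\frac12\big(i(v_1-v_2),M(v_1+v_2)\big)$. Taking difference quotients in time, we get
\begin{equation}\label{Vprime}
\frac d{dt}V(u)=(i\partial_tu,Mu)=(-\Delta u,Mu)+(gu,Mu)-(i\alpha u,Mu).
\end{equation}
We estimate the three terms in turn.

On $\Gamma$ we have $\nabla u=(\partial_\nu u)\nu$. Green's formula and the identity $2\Re\sum_j\partial_j\bar u\,(q\cdot\nabla\partial_ju)=q\cdot\nabla|\nabla u|^2$ therefore give
\begin{align*}
(-\Delta u,2q\cdot\nabla u)&=2\sum_{j,k}(\partial_ju,\partial_jq_k\,\partial_ku)-\int(\dv q)|\nabla u|^2-\int_\Gamma(q\cdot\nu)|\partial_\nu u|^2,\\
(-\Delta u,(\dv q)u)&=\int(\dv q)|\nabla u|^2+(\nabla u,u\nabla\dv q).
\end{align*}
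Adding these and using \eqref{q}, we find
\[
(-\Delta u,Mu)\ge2\|\nabla u\|^2-CD(u).
\]
Next, $\nabla G=g\Re(\bar u\nabla u)$ and $G=0$ on $\Gamma$. By \eqref{key},
\begin{align*}
(gu,Mu)=\int(\dv q)\big(g|u|^2-2G\big)&=\frac p{p+2}\int(\dv q)(1-b)\,g|u|^2\\
&\ge\frac{Np}{p+2}\int g|u|^2-CD(u),
\end{align*}
because $|(1-b)\dv q-N|\le|\dv q-N|+b\,|\dv q|\le C\alpha$. Finally,
\[
|(i\alpha u,Mu)|\le C\int\alpha|u|\big(|u|+|\nabla u|\big)\le CD(u).
\]
Thus \eqref{Vprime} yields
\[
\frac d{dt}V(u)\ge2\|\nabla u\|^2+\frac{Np}{p+2}\int g|u|^2-CD(u).
\]
By \eqref{poincare} and \eqref{compare} we have $\E_n(u)\le C\big(\|\nabla u\|^2+\int g|u|^2+D(u)\big)$, and \eqref{dV} follows.
\end{proof}

\begin{lemma}[Uniform decay]\label{decay}
There are $C_0>1$ and $\gamma>0$, independent of $n$ and of the initial value, such that
\[
\E_n(u(t))\le C_0\,e^{-2\gamma t}\,\E_n(u(0)),\qquad t\ge0.
\]
\end{lemma}

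\begin{proof}
Increasing $K$ preserves \eqref{dV}, so we may assume $K\ge2\|q\|_{L^\infty}$. Then $|V|\le\frac K2\E_n$. With $\Lambda=\kappa K^2/(2c)$, Young's inequality and \eqref{grada} give
\begin{equation}\label{absorb}
K\|\nabla u\|\,\|u\nabla a\|\le c\,\E_n(u)+\Lambda\int a|u|^2.
\end{equation}
Define
\[
L=K\E_n+\Lambda E_0-V,\qquad\text{so that}\qquad \frac K2\,\E_n\le L\le\frac{3K+2\Lambda}2\,\E_n.
\]
When we combine \eqref{dM}--\eqref{dV} and \eqref{absorb}, the terms $D(u)$ and $\int a|u|^2$ cancel. What remains is
\[
\frac d{dt}L(u)\le-c\,\E_n(u)\le-2\gamma L(u),\qquad \gamma=\frac c{3K+2\Lambda}.
\]
The lemma follows with $C_0=(3K+2\Lambda)/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} under \eqref{geom}]
Each $\E_n$ is convex and continuous on $H_0^1$, and $\E_n(v)$ increases to $\E(v)$ by monotone convergence. We can therefore choose $y_{n,0}\in C_c^\infty(\Omega)$ with $y_{n,0}\to y_0$ in $H_0^1$ and $\E_n(y_{n,0})\le\E(y_0)+1/n$. Let $y_n$ solve \eqref{approx} with this initial value. By Lemma \ref{decay},
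\begin{equation}\label{bound}
\E_n(y_n(t))\le C_0\,e^{-2\gamma t}\big(\E(y_0)+1/n\big),\qquad t\ge0.
\end{equation}

\emph{Compactness.} Put $f_n=g_n(|y_n|)y_n$ and $r=\frac{p+2}{p+1}$. Since $|f_n|\le|y_n|^{p+1}$, \eqref{compare} gives $|f_n|^r\le|f_n||y_n|\le(p+2)G_n(|y_n|)$. So $y_n(t)$ is bounded in $H_0^1$ and $f_n(t)$ is bounded in $L^r$, uniformly in $n$ and $t$. By \eqref{approx} there is then a constant $R$, independent of $n$, such that
\begin{equation}\label{lip}
|(y_n(t)-y_n(s),\phi)|\le R\,|t-s|\,\|\phi\|_\X,\qquad \phi\in\X,\quad s,t\ge0.
\end{equation}
Apply the Arzel\`a--Ascoli theorem to $t\mapsto(y_n(t),\phi)$, for $\phi$ in a countable subset of $\X$ that is dense in $L^2$. Along a diagonal subsequence, $y_n(t)$ converges weakly in $H_0^1$ to some $y(t)$ for every $t\ge0$, and $y(0)=y_0$. By Rellich's theorem and dominated convergence, $y_n\to y$ in $L^2$ of every bounded subset of $\Omega\times(0,\infty)$. After a further extraction, $y_n\to y$ a.e.

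\emph{Decay.} For fixed $k$, the functional $\E_k$ is weakly lower semicontinuous on $H_0^1$, and $\E_k\le\E_n$ for $n\ge k$. Hence \eqref{bound} gives $\E_k(y(t))\le C_0e^{-2\gamma t}\E(y_0)$. Letting $k\to\infty$ proves \eqref{energydecay}. For $t\ge T_0$, with $T_0$ as in the theorem, we have $C_0e^{-\gamma t}\E(y_0)\le E_0(y_0)$. Since $E_0\le\E$, \eqref{massdecay} follows.

\emph{Regularity.} By \eqref{energydecay}, $y(t)$ is bounded in $\X$. Inequality \eqref{lip} passes to $y$, and the choice $\phi=y(t)-y(s)$ gives
\[
\|y(t)-y(s)\|^2\le2R\,|t-s|\,\sup_{\tau\ge0}\|y(\tau)\|_\X .
\]
So $y$ is continuous in $L^2$. It is then weakly continuous in the separable reflexive space $\X$, and $y\in L^\infty(0,\infty;\X)$.

\emph{The equation.} At almost every point $(x,t)$ the sequence $y_n(x,t)$ converges, so $|y_n(x,t)|\le n$ for large $n$. Hence $f_n\to|y|^py$ and $b_n(|y_n|)y_n\to0$ a.e. By (B), these limits also hold weakly in $L^r(\Omega\times(0,T))$ and $L^2(\Omega\times(0,T))$, respectively. For $\varphi\in C_0^\infty(0,T;\X)$, equation \eqref{approx} gives
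\[
\int_0^T\!\!\int_\Omega\Big(-y_n\,\partial_t\bar\varphi+i\,\nabla y_n\cdot\nabla\bar\varphi+i f_n\bar\varphi+\big(a+b_n(|y_n|)\big)y_n\bar\varphi\Big)\,dx\,dt=0.
\]
Letting $n\to\infty$, we obtain \eqref{weakform}.
\end{proof}

\section{Unbounded Domains}\label{sec:unbounded}

Boundedness of $\Omega$ was used in Section \ref{sec:proof} only to check \eqref{geom}. In cases (ii) and (iii), the closed set $Z$ lies in $\overline B$ and is therefore compact. The set $\Gamma(x^0)$ is empty: in case (ii) there is no boundary, and in case (iii) we have $m\cdot\nu\le0$ on $\Gamma$. So \eqref{geom} holds, and Theorem \ref{main} is proved in all three cases. \qed

\section{Final Conclusions}\label{sec:final}

The table compares the present argument with the closest stabilization results.

\begin{center}\small
\begin{tabular}{|p{1.3cm}|p{3.7cm}|p{3.2cm}|p{2.6cm}|}
\hline
Work & Setting & Tools & Decay\\ \hline
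\cite{Ning} & Exterior domains, $N\ge3$, subcritical $p$, $H^2$ solutions assumed & Multipliers, compactness and uniqueness & Energy; rate independent of the datum\\ \hline
\cite{CCOSV} & Cases (i)--(iii), all $N$ and $p$ & Monotone operators, unique continuation & Mass; rate depending on the datum\\ \hline
\cite{LM} & Tori, $N\le3$, $p=2$ & Carleman estimate, Bourgain spaces & Energy; rate independent of the datum\\ \hline
This paper & Cases (i)--(iii), all $N$ and $p$ & Damped truncation, Lyapunov functional & Energy; rate independent of the datum\\ \hline
\end{tabular}
\end{center}

\subsection{The condition on the gradient of the damping}
Without \eqref{grada}, the last section of \cite{CCOSV} asserts only that the mass tends to zero. In fact the condition can be dropped.

\begin{proposition}
Theorem \ref{main} remains true if \eqref{grada} is omitted from the assumptions of Section \ref{assumptions}.
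\end{proposition}

\begin{proof}
Condition \eqref{grada} was used only for \eqref{absorb}. For $0<\eta\le a_0/2$ the set $S_\eta=\{0<a<\eta\}$ lies in the compact set $Z$, so $|S_\eta|\to0$ as $\eta\to0$. Also $\nabla a=0$ a.e. on $\{a=0\}$. Fix $s>2$ with $H_0^1\subset L^s$. By the H\"older and Sobolev inequalities,
\[
\|u\nabla a\|^2\le C\int_{S_\eta}|u|^2+\frac C\eta\int a|u|^2\le C|S_\eta|^{1-2/s}\,\E_n(u)+\frac C\eta\int a|u|^2.
\]
Insert this in $K\|\nabla u\|\,\|u\nabla a\|\le\frac c2\E_n(u)+\frac{K^2}c\|u\nabla a\|^2$ and fix $\eta$ small. This gives \eqref{absorb} with another constant $\Lambda$.
\end{proof}

\subsection{The waiting time in dimensions one and two}

\begin{proposition}\label{lowdim}
If $N\le2$, the solution of Theorem \ref{main} satisfies $E_0(y(t))\le C_1e^{-2\gamma t}E_0(y_0)$ for all $t\ge0$, where $C_1$ depends on $y_0$ only through an upper bound for $\|y_0\|_{H_0^1}$.
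\end{proposition}

\begin{proof}
Lemmas \ref{three} and \ref{decay} hold, with the same proofs and constants, when $g=G=b=0$. So the semigroup $S(t)$ generated by $i\Delta-a$ has norm at most $Ce^{-\gamma t}$ on $H_0^1$. Its $L^2$ adjoint is $v\mapsto\overline{S(t)\bar v}$. The same bound therefore holds on $H^{-1}$ by duality, and on $L^2$ by interpolation. For $N\le2$, the Gagliardo--Nirenberg inequality gives $\||y|^py\|\le C\|y\|_{H^1}^p\|y\|$. Duhamel's formula then yields
\[
e^{\gamma t}\|y(t)\|\le C\|y_0\|+C\int_0^t\|y(s)\|_{H^1}^p\,e^{\gamma s}\|y(s)\|\,ds.
\]
By \eqref{energydecay}, $\int_0^\infty\|y(s)\|_{H^1}^p\,ds\le C\,\E(y_0)^{p/2}$. By Sobolev's inequality, $\E(y_0)$ is bounded in terms of $\|y_0\|_{H_0^1}$. Gronwall's lemma completes the proof.
\end{proof}

\end{document}
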